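# Posterior Predictive Loss Can Reward Estimation Error in Functional Horseshoe Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional horseshoe smoothing chooses its number $L$ of basis functions and its order of differences by minimizing the posterior predictive loss. We analyze this rule for $T$ curves observed with independent Gaussian errors on a common grid of $n\le T^2$ points, when the trend is piecewise smooth in time but not piecewise constant. For first differences and $\log T\ll L\le n/2$, we find the exact asymptotic squared error of the fully Bayesian posterior mean. If the approximation error of the basis is negligible, the criterion equals, to first order, a constant *minus* twice this squared error. Hence, when the candidates lie in this range and the largest one approximates the trend well, the rule prefers first to second differences and selects an asymptotically maximal $L$. This happens whenever the goodness-of-fit term has weight above $1/3$, while weights below $1/3$ yield an oracle inequality for first differences. For smooth time-varying surfaces on a square grid of $N$ points, with between $\log^4T$ and $n/5$ cubic B-splines, the rule has average squared error of exact order $N^{-1/3}$. Deleting the goodness-of-fit term recovers the minimax rate $N^{-2/3}$ up to a logarithm.

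## 1 Introduction

Estimating the trend of a functional time series requires smoothing both along each curve and across time. Wakayama and Sugasawa (2022) proposed functional horseshoe smoothing (FHS) for this purpose. Building on Faulkner and Minin (2018) and Shin et al. (2020), they expand each curve in $L$ basis functions and place a horseshoe prior on time differences of the coefficients. They select $L$ and the order of differences by the posterior predictive loss (PPL) of Gelfand and Ghosh (1998), and report in simulations that this improves on a large fixed basis.

Their theory concerns the shape of the prior and the response to one very large jump, and does not give the accuracy of the method. For related scalar priors, contraction rates are known for piecewise constant signals (Song and Cheng, 2020; Banerjee, 2021) and for series expansions (Agapiou et al., 2025). These results do not cover selection by PPL, whose behavior turns out to depend on exact constants.

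The criterion is known to penalize complexity weakly. In linear models its penalty is asymptotically half that of cross-validation (Ibrahim and Laud, 1994; see Piironen and Vehtari, 2017), and Daniels et al. (2012) discuss its inconsistency in parametric models. A half penalty makes the criterion indifferent, on average, to superfluous regressors. Gelfand and Ghosh (1998) found little sensitivity to the weight on the goodness-of-fit term in their experiment.

In this work, we show that for FHS the criterion systematically prefers superfluous basis functions, and that the weight is decisive. We consider a common sampling grid, piecewise smooth trends that are not piecewise constant, and $L$ growing faster than $\log T$. For first differences, the squared error is asymptotically $B_L+R_L$, where $B_L$ is the approximation error and $R_L$ is an explicit increasing function of $L$. With weight $w$, the criterion is asymptotically a constant plus
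$$(1+w)B_L+(1-3w)R_L .$$
FHS uses $w=T/(T+1)$, so $R_L$ enters with the wrong sign. When the largest basis is adequate, this gives a sharp lower bound for the tuned method at each such trend. An example shows that changing the weight can improve the rate polynomially.

The proofs keep the priors on the noise variance, the global scale and all local scales. The main step is to solve a nonconvex variational problem over the local scales and to show that all near-minimizers give essentially the same smoother. For Gaussian spline priors with a single scale, a related analysis of the marginal likelihood is due to Wahba (1985).

Section 2 describes the model and the criterion. Section 3 states the results, Section 4 gives the example, and Section 5 discusses their scope. The proofs are in the Appendices.

## 2 Functional Horseshoe Smoothing

### 2.1 Settings and models

Let $z(u)\in\mathbb R^n$ be the true curve at time $u\in(0,1]$, evaluated at $n$ common sampling points. We observe
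$$y_t=z(t/T)+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\sigma_0^2I_n)\ \text{ independently},\qquad t=1,\dots,T,$$
where $\sigma_0>0$ is fixed. Put $N=nT$ and $\|\varepsilon\|^2=\sum_t\|\varepsilon_t\|^2$.

A candidate is a pair $(L,k)\in\mathcal L\times\{0,1\}$. Each $L\in\mathcal L$ comes with a nonrandom $n\times L$ basis matrix $\Phi$ of rank $L$, and $P_L$ denotes the projection onto its column space. The bases need not be nested. The working model is $y_t\sim N(\Phi b_t,\sigma^2I_n)$. The $(k+1)$th differences $\delta_t$ of the coefficients have the prior
$$\delta_t\sim N\big(0,\sigma^2\tau^2\lambda_t^2(\Phi^\top\Phi)^{-1}\big),\qquad \lambda_t,\tau\sim C^+(0,1),\qquad \sigma^2\sim{\rm IG}(a_\sigma,b_\sigma),$$
with fixed $a_\sigma,b_\sigma>0$. As in the original method, the prior on the first $k+1$ coefficient vectors is flat.

We let $T\to\infty$, and allow $n$, $z$, $\mathcal L$ and the bases to depend on $T$. The following conditions are assumed throughout.

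- **(A1)** $n\le T^2$ and $\bar L:=\max\mathcal L\le n/2$.
- **(A2)** There are a fixed finite partition of $(0,1]$ into intervals $(u_{j-1},u_j]$ and a constant $C_0$ such that, on each interval, $z$ is twice continuously differentiable and $\|z\|,\|z'\|,\|z''\|\le C_0\sqrt n$.
- **(A3)** The speed $\rho(u)=n^{-1/2}\|z'(u)\|$ satisfies $\liminf_T\int_0^1\rho(u)^{2/3}du>0$.

Thus jumps are allowed, but the trend must also move between them.

### 2.2 Selection of the basis and the order

Write ${\rm E}_p$ and ${\rm Cov}_p$ for posterior moments. For $w\in[0,1]$, the criterion is
$${\rm PPL}_w(L,k)=w\sum_t\|y_t-\Phi{\rm E}_pb_t\|^2+N{\rm E}_p\sigma^2+\sum_t{\rm tr}\,{\rm Cov}_p(\Phi b_t).$$
Wakayama and Sugasawa (2022) take $w=T/(T+1)$. We measure accuracy by
$${\rm Loss}(L,k)=\sum_t\|\Phi{\rm E}_pb_t-z(t/T)\|^2 .$$

## 3 Theoretical properties of the criterion

Define
$$B_L=\sum_t\|(I-P_L)z(t/T)\|^2,\qquad R_L=\Big(\frac{\sigma_0^4L^2N}{16}\Big)^{1/3}\int_0^1\rho(u)^{2/3}du,$$
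and $R'_L=N^{1/5}(L\log T)^{4/5}$. Since $N/L\ge T$, we have $R'_L=o(R_L)$ uniformly in $L$.

**Proposition 1.** *Assume (A1)–(A3), and let $\ell_T/\log T\to\infty$. Uniformly over $w\in[0,1]$ and $L\in\mathcal L$ with $L\ge\ell_T$,*
$$\begin{aligned}
{\rm Loss}(L,0)&=B_L+R_L+o_P(B_L+R_L),\\
{\rm PPL}_w(L,0)&=(1+w)(\|\varepsilon\|^2+B_L)+(1-3w)R_L+o_P(B_L+R_L),\\
{\rm Loss}(L,1)&=B_L+O_P(R'_L),\\
{\rm PPL}_w(L,1)&=(1+w)(\|\varepsilon\|^2+B_L)+o_P(B_L)+O_P(R'_L).
\end{aligned}$$

In particular, if $B_L=o(R_L)$ and $w=T/(T+1)$, then
$${\rm PPL}_w(L,0)=2\|\varepsilon\|^2-(2+o_P(1))\,{\rm Loss}(L,0).$$
The proof shows where the sign comes from. In this case the residual sum of squares is about $\|\varepsilon\|^2-3R_L$, the term $N{\rm E}_p\sigma^2$ is about $\|\varepsilon\|^2-R_L$, and the total posterior variance is only about $2R_L$.

The next result is the lower bound for the tuned method.

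**Proposition 2.** *Assume (A1)–(A3) and $B_{\bar L}=o(R_{\bar L})$. Assume also that*
$$\frac{\min\mathcal L}{\log T}\to\infty\qquad\text{or}\qquad\frac{n\bar L^2}{T^2\log^3T}\to\infty .$$
*Let $w\to w_0>1/3$, and let $(\hat L,\hat k)$ minimize ${\rm PPL}_w$ over $\mathcal L\times\{0,1\}$, or over $\mathcal L\times\{0\}$. Then $\Pr(\hat k=0)\to1$ and, in probability,*
$$\hat L/\bar L\to1,\qquad {\rm Loss}(\hat L,\hat k)/R_{\bar L}\to1 .$$

The second alternative permits arbitrarily small candidates. By Proposition 1, the selected loss is asymptotically the largest among all candidates with $L\ge\ell_T$ and $B_L=o(R_{\bar L})$. If $\bar L$ is proportional to $n$, then ${\rm Loss}/N$ has exact order $T^{-2/3}$, so sampling each curve more densely does not improve the rate.

Smaller weights behave differently.

**Proposition 3.** *Assume (A1)–(A3).*

*(i) Suppose that $\min\mathcal L/\log T\to\infty$ and $w\to w_0<1/3$. If $\hat L$ minimizes ${\rm PPL}_w(\cdot,0)$, then*
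$${\rm Loss}(\hat L,0)\le\Big(\frac{1+w_0}{1-3w_0}+o_P(1)\Big)\min_{L\in\mathcal L}{\rm Loss}(L,0).$$

*(ii) Suppose that $\min\mathcal L/\log^3T\to\infty$. If $(\hat L,\hat k)$ minimizes ${\rm PPL}_0$ over $\mathcal L\times\{0,1\}$, then*
$${\rm Loss}(\hat L,\hat k)=O_P\Big(\min_{L\in\mathcal L}(B_L+R'_L)\Big).$$

For first differences, the threshold $1/3$ is therefore sharp, and $w=0$ is asymptotically efficient. The criterion ${\rm PPL}_0$ still measures fit through ${\rm E}_p\sigma^2$, and it acts like the unbiased risk estimate of Stein (1981).

## 4 An example with a polynomial gap

Let $n=T$ and $z(u)=(Z(u,i/n))_{i\le n}$, where $Z\in C^2([0,1]^2)$ is any fixed function with $\partial_uZ\not\equiv0$. Use cubic B-splines with equally spaced knots, and let $\mathcal L$ consist of all integers between $\log^4T$ and $n/5$.

**Corollary 1.** *In this setting, selection of $(L,k)$ with $w=T/(T+1)$ gives*
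$$\frac{{\rm Loss}(\hat L,\hat k)}N=(1+o_P(1))\Big(\frac{\sigma_0^2}{20}\Big)^{2/3}N^{-1/3}\int_0^1\|\partial_uZ(u,\cdot)\|_{L^2}^{2/3}\,du .$$
*Selection with $w=0$ gives ${\rm Loss}(\hat L,\hat k)/N=O_P\{(\log N/N)^{2/3}\}$.*

Indeed, standard spline approximation gives $B_L=O(NL^{-4})$, so Proposition 2 applies. The second claim follows from Proposition 3(ii) with $L\asymp(N/\log T)^{1/6}$.

The minimax rate for twice differentiable surfaces is $N^{-2/3}$ (Stone, 1982). The original rule thus attains only its square root. The modified rule uses the same fitted posteriors and is optimal up to a logarithm.

## 5 Discussion

Under the conditions of Proposition 2, PPL selects the least accurate of the adequate smoothers, and Proposition 3 gives a remedy at no computational cost. Propositions 1, 2 and 3(i) use the half-Cauchy distributions only through the prior mass bounds of Lemma 4. They therefore hold for any other prior on the scales that satisfies those bounds.

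The results are asymptotic, and do not contradict the gains reported by Wakayama and Sugasawa (2022) for $T=50$ and $\bar L=25$. We have not treated bounded $\bar L$, heterogeneous sampling points, or selection at $w=1/3$. For second differences we have an upper bound on the loss, but not its exact constant.

## Appendices

## Appendix 1: Detailed forms of the posterior quantities

Dividing the data by $\sigma_0$ only rescales $z$ and $b_\sigma$, so we take $\sigma_0=1$. Fix a candidate, drop the subscript $L$, and put $q=k+1$. Matrix norms and inner products are Frobenius unless marked otherwise.

Let $D$ be the $(T-q)\times T$ matrix of $q$th differences. Put $M=DD^\top$, $v_t=\tau^2\lambda_t^2$ and $V={\rm diag}(v)$, and define
$$S=(I+D^\top V^{-1}D)^{-1}=I-D^\top(M+V)^{-1}D,\qquad H=\log\frac{\det(M+V)}{\det M}.$$
If $\gamma_j$ are the eigenvalues of $M^{-1}V$, then $H=\sum_j\log(1+\gamma_j)$. The eigenvalues of $S$ are $\gamma_j/(1+\gamma_j)$, together with $q$ ones. We have $M\succeq T^{-4}I$. Also, $\det M$ equals $T$ for $k=0$ and $T^2(T^2-1)/12$ for $k=1$.

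Arrange the data, the true trend and the errors as $T\times n$ matrices $Y=\mu+\varepsilon$. Put $\theta=\mu P$, $\xi=\varepsilon P$ and $Q_0=\|Y-\theta\|^2$. Define the following functions of $v$:
$$A=\langle\theta,(I-S)\theta\rangle,\qquad d=L\,{\rm tr}S,\qquad \zeta=S\xi-(I-S)\theta,$$
$$X=A+2\langle\xi,(I-S)\theta\rangle-\langle\xi,S\xi\rangle,$$
$$Q=Q_0+X=\|Y(I-P)\|^2+\langle YP,(I-S)YP\rangle .$$

Given $(v,\sigma^2)$, the posterior of the trend is Gaussian with mean $SYP=\theta+\zeta$ and covariance $\sigma^2S\otimes P$. The marginal likelihood is proportional to $\sigma^{-(N-qL)}\exp\{-LH/2-Q/(2\sigma^2)\}$. Put $\nu=N-qL+2a_\sigma$. Integrating out $\sigma^2$ gives
$$\pi(dv\mid Y)\propto e^{-\Psi/2}\pi(dv),\qquad \Psi=LH+\nu\log\Big(1+\frac X{Q_0+2b_\sigma}\Big),\tag{1}$$
and $\hat\sigma^2:={\rm E}[\sigma^2\mid v,Y]=(Q+2b_\sigma)/(\nu-2)$.

With $\bar\zeta={\rm E}_p\zeta$ and $W={\rm E}_p\|\zeta-\bar\zeta\|^2$, we obtain
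$$\begin{aligned}{\rm Loss}&=B+\|\bar\zeta\|^2,\\ {\rm PPL}_w&=w\{Q_0-2\langle\xi,\bar\zeta\rangle+\|\bar\zeta\|^2\}+{\rm E}_p[(N+d)\hat\sigma^2]+W.\end{aligned}\tag{2}$$

## Appendix 2: Proofs of the propositions

Lowering $\ell_T$ only strengthens Proposition 1, so we assume $\ell_T\le\log^5T$. Put $\eta=(\log T/\ell_T)^{1/2}$. Unless stated otherwise, $L\ge\ell_T$. Then
$$\log^{-2}T\le\eta\to0,\quad \log T\le\eta^2L,\quad R\ge cLT^{1/3},\quad R/N=O(T^{-2/3}),\quad L\log T=O(R').$$
Constants $c,C>0$ and all $O(\cdot)$ and $o(\cdot)$ bounds are nonrandom and uniform in $L,k,w,v$. We take $T$ large throughout.

### Deterministic lemmas

The first lemma compares smoothing with prediction. It is in the spirit of the relations between information and estimation error in Guo et al. (2005).

**Lemma 1.** *For $k\in\{0,1\}$ and every $v$,*
$$2\,{\rm tr}S\le H+C\log T,\qquad {\rm tr}S\le C(\log T)\,{\rm tr}S^2 .$$

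*Proof.* Consider the scalar model with unit noise variance and difference variances $v$. For $t>q$, the precision of the trend at $t$ given the earlier observations is
$$p_t=\min\Big\{\sum_{s<t}f_s^2+\sum_{j\le t-q}(Df)_j^2/v_j:\ f_t=1\Big\}.$$
Define $\tilde p_t$ by reversing time. The prediction error decomposition (Durbin and Koopman, 2012) gives
$$\det(M+V)=\prod_{t>q}(1+1/p_t)=\prod_{t\le T-q}(1+1/\tilde p_t).$$

Let $q<t\le T-q$. The two precisions involve disjoint terms of $f^\top S^{-1}f$, so
$$1/S_{tt}=\min\{f^\top S^{-1}f:f_t=1\}\ge1+p_t+\tilde p_t.$$
Using $\log(1+1/p)\ge1/(p+1/2)$ and convexity,
$$\tfrac12\log(1+1/p_t)+\tfrac12\log(1+1/\tilde p_t)\ge\frac2{1+p_t+\tilde p_t}\ge2S_{tt}.$$
Summation gives $2\,{\rm tr}S\le H+\log\det M+4q$, which is the first claim.

For the second, replacing each $v_t$ by $\min(v_t,T^2)$ changes $S$ by at most $16T^{-2}$ in operator norm. Since ${\rm tr}S^2\ge1$, we may therefore assume $\gamma_j\le T^6$. Then $s_j=\gamma_j/(1+\gamma_j)$ satisfies $\log(1+\gamma_j)\le s_j+Cs_j^2\log T$, as is seen by separating $s_j\le1/2$ from $s_j>1/2$. Insert this in the first claim. ∎

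The next lemma is the core of the argument.

**Lemma 2.** *Let $S$ and $H$ correspond to first differences on $m\ge2$ time points, with arbitrary $v$. Let $0<\kappa\le1/2$, and let $g\in\mathbb R^m$ satisfy $g_{t+1}-g_t\ge(\kappa^3/4)^{1/2}$. Put*
$$a=g^\top(I-S)g,\qquad K_{st}=\tfrac\kappa2(1-\kappa)^{|s-t|},\qquad \Delta=a+\tfrac12H-\tfrac34m\kappa+3(m\kappa^2+\log m).$$
*Then $\Delta\ge0$ and, with $\Delta'=\sqrt{m\kappa\Delta}+\Delta$,*
$$\min\{a,\ H/4,\ {\rm tr}(SK)\}\ge m\kappa/4-C\Delta'.$$

*Proof.* **Step 1: Mean lags.** Put $\alpha_t=1/(1+p_t)$. The one-step predictors satisfy $\hat y_2=y_1$ and $\hat y_{t+1}=\alpha_ty_t+(1-\alpha_t)\hat y_t$. Hence $\hat y_t$ is the average of $y_{t-J_t}$ over an auxiliary random lag $J_t$. Here $J_2=1$, and $J_{t+1}$ equals $1$ with probability $\alpha_t$ and $J_t+1$ otherwise. The prediction error decomposition reads
$$a=\sum_{t=2}^m(1-\alpha_t)(g_t-{\rm E}g_{t-J_t})^2,\qquad H+\log m=-\sum_{t=2}^m\log(1-\alpha_t).$$

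Let $x_t=\kappa{\rm E}J_t$. Then $x_2=\kappa$, $x_{m+1}\le m\kappa$, and $(1-\alpha_t)x_t=x_{t+1}-\kappa$. Unmarked sums below run over $2\le t\le m+1$. The assumption on $g$, together with $1-\alpha_t\ge(1-\alpha_t)^2$, gives
$$a\ge\frac\kappa4\sum(x_t-\kappa)^2\ge\frac{\kappa(1-\kappa)}4\sum x_t^2-\frac{m\kappa^2}4.\tag{3}$$
Shifting the index in the formula for $H$ gives
$$H=\sum_{t=3}^{m+1}\log\frac{x_t}{x_t-\kappa}-\log\frac{mx_{m+1}}\kappa\ge\kappa\sum\frac1{x_t}-1-2\log m.\tag{4}$$

Put $\phi(x)=x^2+2/x-3=(x-1)^2(x+2)/x$. By (3) and (4),
$$\Delta\ge\frac\kappa8\sum\phi(x_t)+m\kappa^2+\log m.$$
Both $|x-1|$ and $|1/x-1|$ are at most $\sqrt{\phi(x)}+\phi(x)$. The Cauchy–Schwarz inequality therefore yields
$$\kappa\sum\big(|x_t-1|+|1/x_t-1|\big)\le C\Delta'.\tag{5}$$
Substituting (5) into (3) and (4) proves the bounds for $a$ and $H$.

**Step 2: Shape of the weights.** Let $G_t=1-{\rm E}(1-\kappa)^{J_t}$ and $\omega_t=G_t/x_t\in[0,1]$. From $G_{t+1}=\kappa+(1-\kappa)(1-\alpha_t)G_t$ we get
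$$\omega_{t+1}=\frac\kappa{x_{t+1}}+(1-\kappa)\Big(1-\frac\kappa{x_{t+1}}\Big)\omega_t,$$
and hence
$$|\omega_{t+1}-\tfrac12|\le(1-\kappa)|\omega_t-\tfrac12|+\kappa|1/x_{t+1}-1|+\kappa^2.$$
Sum this inequality, and use (5) and $|G_t-\omega_t|\le|x_t-1|$. The result is $\kappa\sum|G_t-\frac12|\le C\Delta'$.

Reversing time and the sign of $g$ preserves $a$, $H$ and the hypothesis. Thus the backward quantities $\tilde G_t$ obey the same bound.

By the two-filter formula (Fraser and Potter, 1969), $(Sy)_t$ is the convex combination of $y_t$ and its forward and backward predictors with weights proportional to $1,p_t,\tilde p_t$. Applying this to column $t$ of $K$ gives
$$(SK)_{tt}\ge\tfrac\kappa2\{1-\max(G_t,\tilde G_t)\},\qquad 1<t<m.$$
The two remaining diagonal entries are nonnegative. Summing over $t$ completes the proof. ∎

We will see that the posterior nearly minimizes
$$F(v)=A+LH-d.$$

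**Lemma 3.** *Let $k=0$ and $B\le\sqrt{NR}$. Then $\inf_vF(v)\ge3R-o(R)$. Moreover, there is a nonrandom symmetric matrix $S^*$ with $\|S^*\|_{\rm op}\le1$ such that $F(v)\le3R+o(R)$ implies*
$$A=R+o(R),\qquad d=2R+o(R),\qquad L\|S^*\|^2=R+o(R),$$
$$\|(I-S)\theta\|^2+L\|S-S^*\|^2=o(R).$$

*Proof.* **Step 1: Blocks.** Split each interval in (A2) into $\lceil1/\eta\rceil$ equal parts. This divides the time points into $O(1/\eta)$ blocks, of sizes $m_i$. Let $\rho_i$ be the value of $n^{-1/2}\|Pz'\|$ at the midpoint of part $i$, and put
$$\kappa_i^\pm=\Big\{\frac{4n(\rho_i\pm C_0\eta)_+^2}{LT^2}\Big\}^{1/3}=O(L^{-1/3}).$$

The projection has a negligible effect on the speed. To see this, take $h=T^{-1/15}$. Within distance $3h$ of any $u$, and in the same smooth piece, there are two grid times at least $h$ apart at which $n^{-1}\|(I-P)z\|^2\le CB/(Nh)$. Since $B/N=O(T^{-1/3})$, Taylor's formula gives
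$$n^{-1/2}\|(I-P)z'(u)\|\le Ch+Ch^{-3/2}(B/N)^{1/2}=o(1).$$
By Riemann summation and (A3),
$$\frac L4\sum_im_i\kappa_i^\pm=R+o(R).\tag{6}$$

Let $S_i$ and $H_i$ be computed within block $i$, and let $\tilde S=\bigoplus_iS_i$. The matrix $\tilde S^{-1}$ is obtained from $S^{-1}$ by deleting the penalties between blocks. Thus $0\preceq\tilde S-S\preceq I$, and $\tilde S-S$ has rank $O(1/\eta)$. Deleting the corresponding rows and columns of $M$ and $V$ makes them block diagonal. Cauchy interlacing for the pair $(V,M)$ then gives $H\ge\sum_iH_i$.

**Step 2: Lower bounds.** On each block with $\kappa_i^->0$, apply Lemma 2 with $\kappa=\kappa_i^-$. Take $g_t$ to be $L^{-1/2}$ times the component of row $t$ of $\theta$ in the direction of $Pz'$ at the midpoint. The hypothesis on $g$ follows from (A2). On the other blocks, set $a_i$, $\Delta_i$ and $K_i$ to zero.

Put $S^*=\bigoplus_iK_i$. Summing geometric series gives $\|K_i\|_{\rm op}\le1$ and $\|K_i\|^2\le m_i\kappa_i^-/4$. Hence $L\|S^*\|^2\le R+o(R)$.

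Since $A\ge L\sum_ia_i$, Lemma 1 and (6) give
$$F=(A+LH/2)+(LH/2-d)\ge3R+L\sum_i\Delta_i-o(R).$$
This proves the first claim.

Now suppose that $F\le3R+o(R)$. Then $L\sum_i\Delta_i=o(R)$, and Cauchy–Schwarz gives $L\sum_i\Delta'_i=o(R)$. By Lemma 2 and Step 1,
$$A\ge R-o(R),\qquad LH\ge4R-o(R),\qquad L\,{\rm tr}(SS^*)\ge R-o(R).\tag{7}$$
Because $LH/2-d\ge-o(R)$, the upper bound on $F$ forces $A=R+o(R)$, $LH=4R+o(R)$ and $d=2R+o(R)$.

**Step 3: Rescaling.** Let $\varphi(u)=F(e^uv)$. Along this path, $\partial_uS=S(I-S)$ and $\partial_uH={\rm tr}S-1$. Therefore
$$\varphi'=\|(I-S)\theta\|^2+L\|S\|^2-A-L,\qquad|\varphi''|\le A+2d.$$
Also $|\partial_uA|\le A$ and $|\partial_ud|\le d$, so $|\varphi''|\le CR$ on $[-1,1]$. The first claim gives $\varphi(u)\ge\varphi(0)-o(R)$ for all $u$. Taylor's formula now implies $\varphi'(0)=o(R)$, that is,
$$\|(I-S)\theta\|^2+L\|S\|^2=R+o(R).$$
Expanding the square and using (7),
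$$\|(I-S)\theta\|^2+L\|S-S^*\|^2\le R-2R+R+o(R)=o(R).$$
The last two displays also give $L\|S^*\|^2=R+o(R)$. ∎

### Prior mass and noise

Put $\Gamma=A+LH+d$. Let $r=R$ if $k=0$, and $r=R'$ if $k=1$.

**Lemma 4.** *There is a set of $v$ with prior probability at least $e^{-Cr}$ on which $\Gamma\le Cr$. For $k=0$, it can be chosen to have probability $e^{-o(R)}$ and to satisfy $F\le3R+o(R)$.*

*Proof.* **Step 1: Boxes.** Mark $j$ indices and assign them values $c_t\in[T^{-1},T^2]$. Consider the box on which $c_t\le v_t\le(1+\eta)c_t$ at marked indices and $v_t\le T^{-5}$ elsewhere.

The event $\tau\in[T^{-4}/2,T^{-4}]$ has probability at least $cT^{-4}$. Given such a $\tau$, all unmarked constraints hold with probability at least $(1-T^{-3/2})^T\ge1/2$. Each marked constraint holds, independently, with probability at least $c\eta T^{-5}$. So the box has probability at least $T^{-6(j+1)}$.

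We will bound $A$ by the identity
$$A=\min_f\Big\{\|\theta-f\|^2+\sum_t\|(Df)_t\|^2/v_t\Big\}.\tag{8}$$

**Step 2: Second differences.** Put $m=\lceil\{N/(L\log T)\}^{1/5}\rceil$. On each smooth piece, let $f$ interpolate the rows of $\theta$ linearly between $O(m)$ time points with gaps $O(T/m)$, including the endpoints. Then $\|\theta-f\|^2\le CNm^{-4}$, and $Df$ has $O(m)$ nonzero rows, each of norm $O(\sqrt n)$. Mark these rows with $c_t=n$. On the box,
$$A\le CNm^{-4}+Cm,\qquad H\le\sum_t\log(1+T^4v_t)\le Cm\log T.$$
Together with Lemma 1, this proves the claim for $k=1$.

**Step 3: First differences.** Use the blocks of Lemma 3. Since $\|Pz'\|\le\|z'\|$, the upper bound in (6) holds without any condition on $B$.

In block $i$, write $\kappa=\kappa_i^+$ and $h=\lceil\eta/\kappa\rceil$. Then $h\kappa=o(1)$. Since $\kappa\ge c(\eta/T)^{2/3}$, we also have $h\le m_i$ and $h\kappa^2\ge T^{-1}$.

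Divide the block into $m'=\lfloor m_i/h\rfloor$ cells of $h$ points and a remainder. Mark the boundaries between cells with $c_t=h\kappa^2$. Mark the boundaries between blocks, and those before nonempty remainders, with $c_t=n$, and call these *cuts*. There are $O\{R/(L\eta)\}$ marks in total, so the box has probability at least $e^{-C\eta R}$.

In (8), let $f$ be constant on each cell and remainder, equal to the first row of $\theta$ there. Within block $i$, the rows of $\theta$ move by at most $(L\kappa^3/4)^{1/2}$ per step. The block therefore contributes at most $Lm_i\kappa(1+h^2\kappa^2)/4$, and each cut contributes $O(1)$. Hence $A\le R+o(R)$.

Next, $H-{\rm tr}S\le\sum_j\psi(\gamma_j)$, where $\psi(x)=\log(1+x)-x/(1+x)$ is increasing and 1-Lipschitz. Setting the unmarked $v_t$ to zero lowers this sum by at most $1$. By interlacing, deleting the cuts lowers it by at most $O(\eta^{-1}\log T)$.

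On $m$ points, $(M^{-1})_{st}=s(m-t)/m$ for $s\le t$. For $m=m'h$, the restriction of this matrix to the cell boundaries is $h$ times the corresponding matrix for $m'$ points. So the remaining nonzero eigenvalues of block $i$ are at most
$$\frac{x}{4\sin^2(\pi j/2m')},\qquad 1\le j<m',\qquad x=(1+\eta)h^2\kappa^2=o(1).$$
Their contribution is at most
$$m'\int_0^1\psi\Big(\frac x{4\sin^2(\pi u/2)}\Big)du=m'\Big\{2\,{\rm arsinh}\frac{\sqrt x}2-\sqrt{\frac x{x+4}}\Big\}\le\big(\tfrac12+o(1)\big)m_i\kappa.$$
Thus $LH-d\le2R+o(R)$, and $F\le3R+o(R)$. Finally, Lemma 1 gives $\Gamma\le C(F+CL\log T)\le CR$. ∎

In the next lemma, $S^*=0$ for candidates not covered by Lemma 3.

**Lemma 5.** *The following hold on an event of probability tending to one. For all $L\in\mathcal L$,*
$$\|\varepsilon\|^2=N+O(\sqrt{N\log T}),\quad\|\xi\|^2\le1.01LT,\quad Q_0=\|\varepsilon\|^2+B+O(\sqrt{B\log T}).$$
*For all candidates with $L\ge\ell_T$, all $v$, and $G\in\{I,S,S^*\}$,*
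$$|\langle\xi,(I-S)\theta\rangle|\le C\eta(A+d),\qquad|\langle S\xi,G\xi\rangle-L\,{\rm tr}(SG)|\le C\eta d,$$
*and $\big|\|S^*\xi\|^2-L\|S^*\|^2\big|\le C\eta L(\|S^*\|^2+1)$.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): a standard Gaussian quadratic form with matrix $G$ is within $C(\|G\|\sqrt x+\|G\|_{\rm op}x)$ of its mean with probability at least $1-2e^{-x}$. There are at most $T^2$ candidates. The claims not involving $v$ thus follow from this inequality and the Gaussian tail bound with $x=5\log T$.

For uniformity in $v$, we use a determinantal identity of Mutný et al. (2020, Theorem 1). Expand in principal minors:
$$\det(M+V)=\sum_{\mathcal T}\det(M_{\mathcal T})\prod_{t\notin\mathcal T}v_t.$$
Differentiating in $M$ shows that $(M+V)^{-1}$ is a convex combination of the matrices $M_{\mathcal T}^{-1}$, padded with zeros. Hence $S$ is a convex combination of the orthogonal projections $\Pi_{\mathcal T}$ onto $\{f:(Df)_t=0\text{ for }t\in\mathcal T\}$. These projections do not depend on $v$. They have rank at least one, and at most $T^j$ of them have rank $j$.

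Let $\Pi$ and $\Pi'$ be such projections, of ranks $j$ and $j'$. Take $x=5j\log T$ for single projections and $x=5(j+j')\log T$ for pairs. Since $\log T\le\eta^2L$, a union bound shows that, with probability $1-O(T^{-2})$, simultaneously for all of them,
$$\begin{aligned}
|\langle\xi,(I-\Pi)\theta\rangle|&\le C\eta\{\langle\theta,(I-\Pi)\theta\rangle+Lj\},\\
|\langle\Pi\xi,G\xi\rangle-L\,{\rm tr}(\Pi G)|&\le C\eta Lj\qquad(G=I,S^*),\\
|\langle\Pi\xi,\Pi'\xi\rangle-L\,{\rm tr}(\Pi\Pi')|&\le C\eta L(j+j').
\end{aligned}$$
Averaging over $\Pi$ and $\Pi'$ proves the result, because the average rank is ${\rm tr}S$. ∎

All remaining arguments take place on this event.

### Proof of Proposition 1

**Step 1: Concentration of the scales.** By Lemma 5,
$$X=A-d+O\{\eta(A+d)\},\qquad\langle\xi,\zeta\rangle=d+O\{\eta(A+d)\}.\tag{9}$$
Also $c\le\nu/(Q_0+2b_\sigma)\le1+o(1)$. Since $X\ge-\|\xi\|^2$ and $L\le n/2$, the ratio $x=X/(Q_0+2b_\sigma)$ lies in $[-0.51,C]$. On this interval,
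$$\min(cx,3x/2)\le\log(1+x)\le x.$$
Hence $\Psi\ge LH+\min(c'X,1.6X)$ for some $c'\in(0,1)$. Lemma 1 gives
$$LH-1.6d\ge0.1LH+0.2d-CL\log T.$$
Combining these facts with (9),
$$c\Gamma-CL\log T\le\Psi\le C\Gamma.$$
By (1) and Lemma 4, there is a constant $C_1$ such that
$$\pi(\Gamma>C_1r\mid Y)\le e^{-r}.\tag{10}$$

The quantities $A$, $d$, $|X|$, $\|\zeta\|^2$ and $N\hat\sigma^2$ are $O(N)$ for every $v$, while $r\ge cT^{1/5}$. Sets of posterior probability $O(e^{-\sqrt r})$ therefore contribute $o(1)$ to all expectations below.

**Step 2: Bounds up to constants.** On $\{\Gamma\le C_1r\}$, we have $\|\zeta\|^2\le2A+2\|S\xi\|^2=O(r)$, $\langle\xi,\zeta\rangle=O(r)$, and $N\hat\sigma^2=Q+O(L)=Q_0+O(r)$. By (2),
$${\rm Loss}=B+O(r),\qquad{\rm PPL}_w=(1+w)Q_0+O(r).\tag{11}$$
Moreover, $Q_0=\|\varepsilon\|^2+B+O(\eta B+\log^3T)$. This proves the claims for $k=1$. It also proves those for $k=0$ when $B>\sqrt{NR}$, because then $R=o(B)$.

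**Step 3: Exact constants.** Let $k=0$ and $B\le\sqrt{NR}$. On $\{\Gamma\le C_1R\}$, we now have $\hat\sigma^2=1+o(1)$ and $\Psi=F+o(R)$. Comparing with the set in Lemma 4 shows that, for a sequence $\epsilon_T\to0$ sufficiently slowly,
$$\pi\big(\Gamma\le C_1R,\ F\le(3+\epsilon_T)R\mid Y\big)\ge1-2e^{-\sqrt R}.$$
On this set, Lemmas 3 and 5 and (9) give
$$\|\zeta-S^*\xi\|^2\le2\|(I-S)\theta\|^2+2\|(S-S^*)\xi\|^2=o(R),$$
$$\|S^*\xi\|^2=R+o(R),\qquad\langle\xi,\zeta\rangle=2R+o(R),\qquad X=-R+o(R).$$

Since $S^*\xi$ does not depend on $v$, it follows that $\|\bar\zeta\|^2=R+o(R)$ and $W=o(R)$. Substitution in (2) gives ${\rm Loss}=B+R+o(R)$ and
$${\rm PPL}_w=w(Q_0-3R)+(Q_0-R)+2R+o(R),$$
as required. ∎

### Proof of Proposition 2

Under the first alternative, choose $\ell_T$ with $\log T\ll\ell_T\le\min\mathcal L$. Under the second, $R_{\bar L}/(T\log T)\to\infty$, and we choose $\log T\ll\ell_T\ll R_{\bar L}/T$. Then $\bar L\ge\ell_T$, because $R_{\bar L}/T=O(\bar L^{2/3})$.

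Under the second alternative, any candidate with $L<\ell_T$ satisfies
$${\rm PPL}_w\ge(1+w)\|Y(I-P)\|^2-C\ge(1+w)\|\varepsilon\|^2-C\ell_TT.$$
The first inequality holds because both $Q$ and the residual sum of squares are at least $\|Y(I-P)\|^2$. The second follows from $\|Y(I-P)\|^2=Q_0-\|\xi\|^2$ and Lemma 5.

Together with Proposition 1, this shows that every candidate with $k=1$ or $L<\ell_T$ has
$${\rm PPL}_w\ge(1+w)\|\varepsilon\|^2-o(R_{\bar L}).$$
On the other hand,
$${\rm PPL}_w(\bar L,0)=(1+w)\|\varepsilon\|^2-(3w_0-1+o(1))R_{\bar L}.$$
Hence $\hat k=0$ and $\hat L\ge\ell_T$. Comparing $\hat L$ with $\bar L$ in Proposition 1 now yields
$$(1+w+o(1))B_{\hat L}+(3w_0-1)(R_{\bar L}-R_{\hat L})\le o(R_{\bar L}).$$
Both terms on the left are nonnegative, so both are $o(R_{\bar L})$. Since $R_{\hat L}/R_{\bar L}=(\hat L/\bar L)^{2/3}$, the claims follow. ∎

### Proof of Proposition 3

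For (i), Proposition 1 places ${\rm PPL}_w(L,0)-(1+w)\|\varepsilon\|^2$ between $1-3w_0-o(1)$ and $1+w_0+o(1)$ times ${\rm Loss}(L,0)$, uniformly in $L$. This gives the claim.

For (ii), choose $\ell_T$ with $\log^3T\ll\ell_T\le\min\mathcal L$, so that $\eta\log T\to0$. It suffices to prove that every candidate satisfies
$${\rm PPL}_0\ge\|\varepsilon\|^2+\tfrac12{\rm Loss}-C\log T,\tag{12}$$
because Proposition 1 gives ${\rm PPL}_0(L,1)\le\|\varepsilon\|^2+C(B_L+R'_L)$ for every $L$.

If $B>\sqrt{NR}$, then (12) follows from (11). Otherwise, $\hat\sigma^2=1+O(T^{-1/3})=1+O(\eta)$ on $\{\Gamma\le C_1r\}$. Put $\Theta={\rm E}_p(A+d)$, and note that $\eta\Theta\ge\eta L\ge1$. Since
$$N\hat\sigma^2=Q+2b_\sigma+(qL-2a_\sigma+2)\hat\sigma^2,$$
equations (2) and (10) give
$${\rm PPL}_0=Q_0+{\rm E}_p(X+d)+qL+W+O(\eta\Theta).\tag{13}$$

Let $u=\log\tau^2$ and $U=\langle YP,S(I-S)YP\rangle$, so that $0\le U\le CN$. With the local scales fixed,
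$$\partial_u\Psi=d-qL-\frac{\nu U}{Q+2b_\sigma}.$$
The prior density of $u$ is proportional to $1/\cosh(u/2)$. It vanishes at infinity, and its logarithmic derivative lies in $[-1/2,1/2]$. Both $e^{-\Psi/2}$ and $\partial_u\Psi$ are bounded in $v$, so integration by parts gives $|{\rm E}_p\partial_u\Psi|\le1$. Consequently,
$${\rm E}_pU={\rm E}_pd-qL+O(\eta\Theta).$$

Next, $(I-S)YP=\xi-\zeta$ implies the identity $\|\zeta\|^2=X-U+2\langle\xi,\zeta\rangle$. By (9),
$${\rm E}_p\|\zeta\|^2={\rm E}_p(X+d)+qL+O(\eta\Theta)={\rm E}_pA+qL+O(\eta\Theta).\tag{14}$$

It remains to absorb the error term. Lemmas 1 and 5 give
$$d\le C(\log T)(\|S\xi\|^2+\eta d)\le C(\log T)(\|\zeta\|^2+A+\eta d).$$
Together with (14), this gives $\Theta\le C(\log T)({\rm E}_p\|\zeta\|^2+\eta\Theta)$. Since $\eta\log T\to0$, we obtain $\eta\Theta=o({\rm E}_p\|\zeta\|^2)$.

Finally, (13), (14), $W\ge0$ and Jensen's inequality give
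$${\rm PPL}_0\ge Q_0+(1-o(1)){\rm E}_p\|\zeta\|^2\ge Q_0+\tfrac12\|\bar\zeta\|^2.$$
Since $Q_0\ge\|\varepsilon\|^2+B/2-C\log T$, this proves (12). ∎
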